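# Sharp Approximation Exponents for Zero-Sum Linear Two-Level Programs of Covering Type under Randomized ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuy, Migdalas and Värbrand confined the nonconvexity of a linear two-level program to a space of dimension at most $r+1$, where $r$ is the rank of the matrix through which the leader acts on the follower. We determine what this reduction can achieve for zero-sum programs of covering type, in which the leader imposes nonnegative requirements and maximizes the follower's cost of meeting them. Under the randomized Exponential Time Hypothesis, for $0<\gamma<1/2$, ratio $O(r^\gamma)$ cannot be achieved in time $\exp(r^{1-2\gamma-\epsilon})$ times a polynomial in the input size. The exponent $1-2\gamma$ is attained when the nonzero rows of the matrix are linearly independent. For arbitrary rows, ratio $(1+\epsilon)\sqrt{r+1}$ is attained in deterministic polynomial time. Under the same hypothesis, $1/2$ is therefore the optimal exponent of the rank for polynomial algorithms on this class.

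**Key words.** Linear two-level program, max-min problem, dimension reduction, hardness of approximation, Exponential Time Hypothesis.

## 1. Introduction

In a linear two-level program a leader chooses $x$, and a follower answers by solving a linear program whose constraints depend on $x$. An important case arises when their interests are opposed. The follower may be a producer who meets demands at least cost, and the leader an adversary who selects the most expensive demand pattern. The same problem must be solved to evaluate a plan in two-stage robust optimization. In the notation of [18] it reads

$$(\mathbf P)\qquad \max\{\varphi(x):\ x\in X\},\qquad X=\{x\ge0:\ A_1x\le g_1\},$$

$$\varphi(x)=\min\{d_2^Ty:\ A_2x+B_2y\le g_2,\ y\ge0\}.$$

The data are rational, with encoding length $L$. We call (**P**) a *covering program* if $X$ is nonempty and bounded, $\varphi$ is finite on $X$, and the requirement vector satisfies

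$$b(x):=A_2x-g_2\ge0\qquad(x\in X).\tag{1}$$

No signs are prescribed for $A_1$ and $B_2$. We write $r=\operatorname{rank}A_2\ge1$ and let $m\ge r$ be the number of nonzero rows of $A_2$, the *linking rows*.

Tuy, Migdalas and Värbrand [18] built a method for general two-level programs on two observations. The follower's value is monotone in $A_2x$ (their Proposition 4), and the global search can be conducted in dimension at most $r+1$ (their Corollary 1). They concluded that the difficulty is governed mainly by this dimension. It is natural to ask how good a guarantee in terms of $r$ can be, and whether more could be gained by using the data that the reduction discards.

A first line of later work concerns exact solution. The problem is strongly NP-hard even in the zero-sum case [13]. It is polynomial for a fixed number of follower variables [7], and Buchheim and Duer [5] classify its parameterized complexity in the dimensions of the follower. Sugishita and Carvalho [17] show that, with a single leader variable, it is NP-hard to distinguish the optimal values $0$ and $-1$. Hence no ratio depending only on $r$ is possible in polynomial time for unrestricted two-level programs, unless P = NP.

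A second line concerns covering programs. Bertsimas and Goyal [4] obtain a ratio of the order of the square root of the number of requirements. They also show that this exponent cannot be improved by affine policies, which leaves other algorithms open. When the leader's region and the follower's dual region are explicit packing polytopes, polylogarithmic ratios are available [9]. The strongest computational lower bound for covering programs that we know of is the nearly logarithmic one of Feige, Jain, Mahdian and Mirrokni [10].

A third line concerns containment of convex bodies, which is the central subproblem in [18]. Polynomial lower bounds on the ratio are known when the bodies are given by oracles; see Eisenbrand, Rothvoss, Russo and Skorupinski [8]. These do not restrict algorithms that read the constraints.

In this paper we prove a lower bound for all algorithms on explicitly given covering programs. It assumes the randomized form of the Exponential Time Hypothesis [14]:

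**(rETH)** There is $\delta>0$ such that no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{\delta n})$.

The bound says that ratio $r^\gamma$ costs a factor $\exp(r^{1-2\gamma-o(1)})$ in the running time. We match it for every $0<\gamma<1/2$ when $m=r$, and at the polynomial-time end $\gamma=1/2$ for all $m$. Sharp trade-offs of this kind are known for discrete problems such as independent set [6]. Our hard programs have many non-linking rows, so the bound concerns the rank and not the total size.

The paper has seven sections. Section 2 states the results. Section 3 turns a formula into a polytope, and Section 4 establishes a property of this polytope for unsatisfiable formulas. Section 5 constructs the hard programs. Section 6 gives the matching algorithms, and Section 7 an example.

## 2. General Properties

Let $\Lambda$ be the intersection of the follower's dual region $\{\lambda\ge0:-B_2^T\lambda\le d_2\}$ with a box of polynomial encoding length that contains all its vertices.

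PROPOSITION 1. *For a covering program,*

$$\varphi(x)=\max\{\lambda^Tb(x):\lambda\in\Lambda\}\ge0\qquad(x\in X).\tag{2}$$

*If $x,x^i\in X$, $c_i\ge0$ and $b(x)\le\sum_ic_ib(x^i)$, then $\varphi(x)\le\sum_ic_i\varphi(x^i)$.*

*Proof.* The dual region is pointed, so the finite dual optimum is attained at a vertex. Together with (1) this gives (2). For the second assertion, multiply the vector inequality by a maximizer $\lambda\ge0$ for $x$. □

Let OPT be the optimal value of (**P**). An algorithm has *ratio* $\rho$ if it returns $x\in X$ with $\varphi(x)\ge\mathrm{OPT}/\rho$. A randomized algorithm must do so with probability at least $2/3$.

THEOREM 1. *Assume rETH. Let $0<\gamma<1/2$ and $0<\epsilon<1-2\gamma$. No randomized algorithm has ratio $O(r^\gamma)$ on covering programs and runs in time*

$$\exp\big(O(r^{1-2\gamma-\epsilon})\big)\,L^{O(1)}.$$

*This holds even if all data lie in $\{0,\pm1\}$, $g_2=0$, and the linking rows are distinct unit vectors, so that $m=r$.*

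THEOREM 2. *For every integer $\kappa\ge1$, ratio $3\kappa$ can be achieved deterministically on covering programs in time*

$$\exp\big(O((1+m/\kappa^2)\log(m+1))\big)\,L^{O(1)}.$$

THEOREM 3. *For every fixed $\epsilon>0$, ratio $(1+\epsilon)\sqrt{r+1}$ can be achieved on covering programs in deterministic polynomial time.*

Taking $\kappa=\lceil m^\gamma\rceil$ in Theorem 2, we obtain the following.

COROLLARY 1. *Assume rETH.*

(a) *For covering programs, the infimum of the $\gamma$ such that ratio $O(r^\gamma)$ is achievable in polynomial time is $1/2$.*

(b) *For covering programs with $m=r$ and for $0<\gamma<1/2$, the infimum of the $\beta$ such that ratio $O(r^\gamma)$ is achievable in time $\exp(O(r^\beta))L^{O(1)}$ is $1-2\gamma$.*

## 3. Preliminary Transformations

Fix an integer $J\ge3$ and a rational $\theta>0$. In Sections 3–5, constants may depend on both. Let $\Phi$ be a 3-CNF formula on $n$ variables, with $n$ sufficiently large. Let $\alpha$ be the least power of two with $\alpha\ge n^\theta$, and put

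$$k=\lceil\log_2n\rceil^2,\qquad s=\lceil n/k\rceil,\qquad t=k^2,\qquad m=n\alpha^{2J},\qquad \eta=\frac1{Jm^4}.\tag{3}$$

Choose a prime $q$ with $\max(12n,\alpha)<q\le2\max(12n,\alpha)$. Write $[\alpha]=\{1,\dots,\alpha\}$ and $\Sigma=\mathbb F_q^s$. For $\sigma\in\Sigma$ and $u\in\mathbb F_q$ let $\sigma[u]=\sum_{l=1}^s\sigma_lu^{l-1}$.

After adding unused variables, an assignment is a tuple $W=(W_1,\dots,W_k)\in\Sigma^k$ with entries in $\{0,1\}$. We consider three kinds of linear functions of $W\in\Sigma^k$:

- the *segments* $W_1,\dots,W_k$;
- the *blocks* $w_v=\sum_{i=1}^kv^{i-1}W_i\in\Sigma$, for $v\in[\alpha]$;
- the *fingerprints* $f_u=(W_1[u],\dots,W_k[u])\in\mathbb F_q^k$, for $u\in\mathbb F_q$.

The blocks form a Reed–Solomon encoding of the segments. Coordinatewise encodings of long segments are also used in parameterized inapproximability [12].

A *view* is a set $U$ consisting of at most $t$ fingerprints and at most $J$ further functions, each a segment or a block. Let $\Omega_U$ be the set of joint values that the members of $U$ take as $W$ ranges over $\Sigma^k$, subject to two conditions. Every segment in $U$ must be a 0–1 vector, and every clause whose variables all lie in segments of $U$ must be satisfied.

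In the manner of Sherali and Adams [16], let $\mathcal M$ be the polytope of families $\mu=(\mu_U)$ such that $\mu_U$ is a probability distribution on $\Omega_U$ and $\mu_{U'}$ is its marginal whenever $U'\subset U$. Thus

$$\mathcal M=\{\mu\ge0:\ G\mu=0,\ e^T\mu=1\},\tag{4}$$

where $G$ has entries in $\{0,\pm1\}$ and the unit vector $e$ selects the single variable of the empty view. Given $\mu\in\mathcal M$, an event that involves only the members of one view has a well-defined probability, denoted by $\Pr$.

PROPOSITION 2. *System (4) can be written down in time $2^{O(n/\log n)}$. If $\Phi$ is satisfiable, then $\mathcal M$ contains a family of point masses.*

*Proof.* There are at most $(k+\alpha+1)^J(q+1)^t=2^{O(\log^5n)}$ views. Each has at most $q^{Js+tk}=2^{O(n/\log n)}$ conceivable values. Membership in $\Omega_U$ is tested by Gaussian elimination and inspection of the segments and clauses. A satisfying assignment gives consistent point masses. □

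## 4. Bounding the Number of Heavy Blocks

In this section $\Phi$ is unsatisfiable and $\mu\in\mathcal M$ is arbitrary. The *collision probability* of a distribution is the sum of the squares of its masses.

PROPOSITION 3. *There is a set $F$ of at most $t$ fingerprints such that $\mu_F(\omega)\le(3/4)^{t/2}$ for all $\omega\in\Omega_F$.*

*Proof.* Let $F$ consist of fewer than $t$ fingerprints, and condition on a value $\omega$ with $\mu_F(\omega)>0$.

Suppose that every segment has a value of conditional probability greater than $2/3$. Any three of these values then occur together with positive probability, in the view formed by $F$ and the three segments. Hence they are 0–1 vectors and satisfy all the clauses, which is impossible.

So some segment $W_i$ has conditional collision probability at most $2/3$. Two different vectors $\sigma,\sigma'\in\Sigma$ satisfy $\sigma[u]=\sigma'[u]$ for fewer than $s$ points $u$. The conditional collision probability of $W_i[u]$, averaged over $u\in\mathbb F_q$, is therefore at most $2/3+s/q\le3/4$. In the view $F\cup\{f_u,W_i\}$, the number $W_i[u]$ is a coordinate of $f_u$. The same average bound thus holds for $f_u$.

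Multiply this bound by $\mu_F(\omega)^2$ and sum over $\omega$. It follows that, for some $u$, the collision probability of $\mu_{F\cup\{f_u\}}$ is at most $3/4$ times that of $\mu_F$. Starting from $F=\emptyset$ and repeating $t$ times, we reach collision probability at most $(3/4)^t$. □

Call a value $\sigma$ of the block $w_v$ *heavy* if $\Pr(w_v=\sigma)>\eta$, and *light* otherwise. Each block has at most $1/\eta$ heavy values. The blocks need not have a joint distribution, but the fingerprints allow us to count the heavy ones as if they did.

PROPOSITION 4. *For every $S\subset[J]$,*

$$\alpha^{-J}\sum_{v\in[\alpha]^J}\Pr(w_{v_i}\text{ is heavy for all }i\in S)\le(k/\alpha)^{|S|}+\alpha^{-J}.\tag{5}$$

*Proof.* Take $F$ from Proposition 3 and write $\omega\in\Omega_F$ as $(\omega_{u,i})$. Say that $\omega$ *marks* an index $a\in[\alpha]$ if some heavy value $\sigma$ of $w_a$ satisfies

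$$\sigma[u]=\sum_{i=1}^ka^{i-1}\omega_{u,i}\qquad(f_u\in F).$$

In a view containing $F$ and $w_a$, the index $a$ is marked whenever $w_a$ is heavy. If $M(\omega)$ is the number of marked indices, the left side of (5) is therefore at most the expectation of $(M(\omega)/\alpha)^{|S|}$ under $\mu_F$.

Since Vandermonde matrices are nonsingular, $k$ marked indices and the corresponding heavy values determine $\omega$. Hence

$$\Pr(M\ge k)\le(\alpha/\eta)^k(3/4)^{k^2/2}\le\alpha^{-J},$$

because $\log(\alpha/\eta)=O(\log n)=o(k)$. This proves (5). □

## 5. Construction of the Hard Program

We now map $\mathcal M$ into the nonnegative orthant of $R^m$. Satisfying assignments will give long vectors, while for an unsatisfiable formula the whole image will be short.

Let $\Pi=[\alpha]^J\times[n]$ be the set of *positions*. A position $c$ thus consists of a tuple $v=(v_1,\dots,v_J)$ of block indices and a repetition number. For all $c\in\Pi$ and $i\in[J]$, choose independent uniformly random functions

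$$h_{c,i}:\Sigma\to[\alpha].$$

For $c\in\Pi$ and $a\in[\alpha]^J$ define

$$(H\mu)_{c,a}=\Pr\big(h_{c,i}(w_{v_i})=a_i\text{ for all }i\in[J]\big).\tag{6}$$

Each coordinate is a sum of variables of one view, so $H$ is a 0–1 matrix. It has $n\alpha^{2J}=m$ rows and can be generated in time $2^{O(n/\log n)}$.

For $\emptyset\ne I\subset[J]$, $D\subset\Pi\times[\alpha]^I$ and $\sigma=(\sigma_i)_{i\in I}\in\Sigma^I$, let

$$N_D(\sigma)=\big|\{c\in\Pi:\ (c,(h_{c,i}(\sigma_i))_{i\in I})\in D\}\big|.$$

The next proposition is a variant of the usual argument that random functions are good samplers; see [19] for that notion.

PROPOSITION 5. *With probability $1-o(1)$ the functions $h_{c,i}$ have the following property. Let $I$ and $D$ be as above. Let $\pi$ be a nonnegative measure on $\Sigma^I$ of total mass $p\le1$, whose one-coordinate marginals give mass at most $\eta$ to each point of $\Sigma$. Then*

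$$\sum_\sigma\pi(\sigma)N_D(\sigma)\le2|D|\alpha^{-|I|}+n(p+1/m).\tag{7}$$

*Proof.* Call a sequence $\sigma^1,\dots,\sigma^m\in\Sigma^I$ *separated* if no two of its members agree in any coordinate $i\in I$. Fix $I$, $D$ and a separated sequence. Then $Y=\sum_jN_D(\sigma^j)$ is a sum of independent indicators, with mean $m|D|\alpha^{-|I|}$. Hence the expectation of $\exp Y$ is at most $\exp(2m|D|\alpha^{-|I|})$. By Markov's inequality,

$$Y\le m\big(2|D|\alpha^{-|I|}+J\ln|\Sigma|+2\big)\tag{8}$$

fails with probability at most $|\Sigma|^{-Jm}\exp(-2m)$. There are at most $2^J2^m|\Sigma|^{Jm}$ choices of $I$, $D$ and the sequence. So with probability $1-o(1)$, (8) holds for all of them. Assume this, and note that $J\ln|\Sigma|+2\le n$ for large $n$.

The case $p=0$ is trivial. Otherwise draw $m$ independent samples from $\pi/p$. They fail to be separated with probability at most $Jm^2\eta/p$, and always $N_D\le m$. Taking the expectation of $Y/m$ over the samples gives

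$$p^{-1}\sum_\sigma\pi(\sigma)N_D(\sigma)\le2|D|\alpha^{-|I|}+n+Jm^3\eta/p.$$

Multiply by $p$ and use $Jm^3\eta=1/m$. □

PROPOSITION 6. *Suppose that $\Phi$ is unsatisfiable and that the property in Proposition 5 holds. Then every $\mu\in\mathcal M$ satisfies*

$$\|H\mu\|_2^2\le36J(4k)^Jn\alpha.\tag{9}$$

*Proof.* For $S\subset[J]$, let $z_c^S(a)$ be the probability that the event in (6) occurs and that $w_{v_i}$ is heavy exactly for $i\in S$. Then $H\mu=\sum_Sz^S$. We estimate each term separately.

Fix $S$. Write $[J]\setminus S=\{i_1,\dots,i_l\}$ and $I_j=\{i_1,\dots,i_j\}$. For a position $c$ and $0\le j\le l$, let $\mathcal E_c^j$ be the event that $w_{v_i}$ is heavy for $i\in S$ and light for $i\in I_j$. Put $p_c=\Pr(\mathcal E_c^0)$ and

$$\zeta_c^j(a)=\Pr\big(\mathcal E_c^j\text{ and }h_{c,i}(w_{v_i})=a_i\text{ for all }i\in I_j\big),\qquad a\in[\alpha]^{I_j}.$$

Call $a\in[\alpha]^{I_j}$ *overloaded* at $c$ if $\zeta_c^j(a)>4\alpha^{-j}$. This cannot happen for $j=0$. Let $o_c^j$ be the total $\zeta_c^j$-mass of the overloaded tuples.

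For $a\in[\alpha]^J$ we have $z_c^S(a)\le\zeta_c^j(a|_{I_j})$ for every $j$. If none of the restrictions $a|_{I_j}$ is overloaded, then $z_c^S(a)\le4\alpha^{-l}$, and these $a$ have total $z_c^S$-mass at most $p_c$. If the first overloaded restriction has index $j$, then $z_c^S(a)\le4\alpha^{1-j}$, and these $a$ have total $z_c^S$-mass at most $o_c^j$. Therefore

$$\sum_az_c^S(a)^2\le4\alpha^{-l}p_c+\sum_{j=1}^l4\alpha^{1-j}o_c^j.\tag{10}$$

Fix $j\ge1$ and group the positions according to $(v_i)_{i\in S\cup I_j}$. Each group $\Gamma$ has $n\alpha^{l-j}$ members. By consistency of the marginals, all $c\in\Gamma$ have the same $p_c$ and the same measure

$$\pi(\sigma)=\Pr\big(\mathcal E_c^j\text{ and }w_{v_i}=\sigma_i\text{ for all }i\in I_j\big),\qquad\sigma\in\Sigma^{I_j}.$$

This measure has mass at most $p_c$. It is supported on light values, so Proposition 5 applies to it.

Let $D$ consist of the pairs $(c,a)$ with $c\in\Gamma$ and $a\in[\alpha]^{I_j}$ overloaded at $c$. The left side of (7) is then $\Theta=\sum_{c\in\Gamma}o_c^j$, and $4\alpha^{-j}|D|\le\Theta$. Thus $\Theta\le\Theta/2+n(p_c+1/m)$, which gives

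$$\frac1{|\Gamma|}\sum_{c\in\Gamma}o_c^j\le2\alpha^{j-l}(p_c+1/m).\tag{11}$$

By (5) and $1/m\le\alpha^{-J}$, the average of $p_c+1/m$ over all positions is at most $3(k/\alpha)^{|S|}$. Average (10) over $\Pi$, insert (11), and use $l+|S|=J$. We obtain

$$\frac{\|z^S\|_2^2}{n\alpha^J}\le(4+8J)\alpha^{1-l}\cdot3(k/\alpha)^{|S|}\le36Jk^J\alpha^{1-J}.$$

The triangle inequality over the $2^J$ sets $S$ yields (9). □

*Proof of Theorem 1.* Choose a rational $\gamma'$ with $\gamma<\gamma'<\gamma+\epsilon/2$, so that $\gamma'<1/2$. Choose $J\ge3$ with $\gamma'(1-1/J)>\gamma$, and let $\theta=\gamma'/(J(1-2\gamma'))$. By (3), up to constant factors,

$$n\asymp m^{1-2\gamma'},\qquad\alpha^J\asymp m^{\gamma'}.\tag{12}$$

Given $\Phi$, construct (4) and $H$. If linear programming shows that $\mathcal M$ is empty, then $\Phi$ is unsatisfiable. Otherwise let the leader choose $x=(\xi,\mu)\ge0$ subject to $\mu\in\mathcal M$ and $\xi=H\mu$. Let the follower solve

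$$\begin{aligned}\min\ \ &y_0\\ \text{s.t.}\ \ &\xi-y\le0,\\ &H^Ty-G^T(y^+-y^-)-y_0e\le0,\\ &y_0,\ y,\ y^+,\ y^-\ge0.\end{aligned}\tag{13}$$

All data lie in $\{0,\pm1\}$ and $g_2=0$. The linking rows are $m$ distinct unit vectors, and $b(x)=(\xi,0)\ge0$. The dual of (13) is

$$\max\{\xi^T\lambda:\ \lambda\le H\nu,\ G\nu=0,\ e^T\nu\le1,\ \lambda,\nu\ge0\}.$$

Its region is nonempty and bounded, since $\nu\ge0$ and $G\nu=0$ force every entry of $\nu$ to be at most $e^T\nu$. So we have a covering program with $r=m$ and $L=2^{O(n/\log n)}$. By the Cauchy–Schwarz inequality,

$$\mathrm{OPT}=\max_{\mu,\nu\in\mathcal M}(H\mu)^T(H\nu)=\max_{\mu\in\mathcal M}\|H\mu\|_2^2.$$

If $\Phi$ is satisfiable, a family of point masses gives a 0–1 vector $H\mu$ with one nonzero entry for each position. Then $\mathrm{OPT}\ge n\alpha^J$. If $\Phi$ is unsatisfiable, then with probability $1-o(1)$ OPT is at most the right side of (9). By (12), the quotient of the two bounds is

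$$\frac{\alpha^{J-1}}{36J(4k)^J}=m^{\gamma'(1-1/J)-o(1)},$$

which eventually exceeds every constant multiple of $m^\gamma$.

Now run an algorithm of the kind described in the theorem. Evaluate $\varphi$ at its output by linear programming, and accept if the value exceeds the right side of (9). This decides satisfiability with bounded error. Since $1-2\gamma-\epsilon<1-2\gamma'$, (12) shows that the total time is $2^{o(n)}$, contrary to rETH. □

NOTE. The product in (6) is what produces the exponent $1/2$. Up to logarithmic factors, the proof loses a factor $\alpha$ against the ideal gap $\alpha^J$, and for $J=1$ nothing remains. The loss is incurred only once, however large $J$ is. An overload on few coordinates is costly in (10), but those coordinates are shared by many positions, and this makes it correspondingly rare in (11).

## 6. Algorithms for Solving (P) Approximately

The first algorithm refines the domination idea of Bertsimas and Goyal [4]. It uses an approximate Nash bargaining point [15] as a centre and enumerates the requirements that are large relative to it.

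Let $I_0$ be the set of linking rows $j$ for which $b_j$ is not identically zero on $X$. We may assume $I_0\ne\emptyset$, since otherwise $\varphi$ is constant on $X$.

ALGORITHM 1

1. For each $j\in I_0$ find a vertex of $X$ maximizing $b_j$. Let $\bar x$ be the average of these vertices.
2. Find a vertex $x$ of $X$ maximizing $\sum_{j\in I_0}b_j(x)/b_j(\bar x)$. If the maximum exceeds $4m$, replace $\bar x$ by $(m\bar x+x)/(m+1)$ and repeat this step.
3. Consider every $I\subset I_0$ with $|I|\le\lceil4m/\kappa^2\rceil$ and all integers $0\le a_j\le\log_2(4m)$, $j\in I$. For each choice, find a point $x\in X$ with $b_j(x)\ge2^{a_j}b_j(\bar x)$ for all $j\in I$, if one exists.
4. Among $\bar x$ and the points found in step 3, return one with the largest value of $\varphi$.

*Proof of Theorem 2.* After step 1, the product $\prod_{j\in I_0}b_j(\bar x)$ is positive and within a factor $m^m$ of its maximum over $X$. Each replacement in step 2 multiplies it by

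$$\Big(\frac m{m+1}\Big)^{|I_0|}\prod_{j\in I_0}\Big(1+\frac{b_j(x)}{m\,b_j(\bar x)}\Big)\ge\frac5{\exp(1)}>1.8.$$

So there are $O(m\log(m+1))$ replacements, and $\bar x$ keeps polynomial encoding length. Step 3 solves at most $(1+m+m\log_2(4m))^{\lceil4m/\kappa^2\rceil}$ linear programs. This gives the time bound.

Let $x^*$ be optimal. The numbers $\tau_j=b_j(x^*)/b_j(\bar x)$, $j\in I_0$, are nonnegative and sum to at most $4m$. Hence at most $4m/\kappa$ of them exceed $\kappa$. Divide these indices into $\kappa$ possibly empty groups of size at most $\lceil4m/\kappa^2\rceil$, and put $a_j=\lfloor\log_2\tau_j\rfloor$ for them.

The system in step 3 is feasible for each group, because $x^*$ satisfies it. Let $x^1,\dots,x^\kappa$ be the points found. Rows outside $I_0$ are constant on $X$, so (1) gives

$$b(x^*)\le\kappa\,b(\bar x)+2\sum_{i=1}^\kappa b(x^i).$$

Proposition 1 now yields ratio $3\kappa$. □

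To replace $m$ by the rank, we use the semidefinite relaxation strengthened by products of constraints (see [1]). We round it by conditioning, as is customary for such relaxations (see [2]).

Let $Z=X\times\Lambda$, which we may assume is not a single point. Choose rational affine coordinates on its affine hull, and let $s_1,\dots,s_N\ge0$ be the inequalities describing $Z$ there. Put $s_0=1$. Let $\mathcal R$ be the set of linear functionals $E$ on polynomials of degree at most two such that

$$E[1]=1,\qquad E[s_is_j]\ge0\quad(0\le i,j\le N),\qquad E[f^2]\ge0\quad(f\text{ affine}).\tag{14}$$

By Farkas' lemma, $E[fg]\ge0$ for all affine $f,g$ that are nonnegative on $Z$. For such an $f$ with $E[f]>0$, it follows that

$$\big(E[fx],E[f\lambda]\big)/E[f]\in Z.\tag{15}$$

If instead $E[f]=0$, then $E[fg]=0$ for every affine $g$, because $C\pm g\ge0$ on $Z$ for a large constant $C$.

ALGORITHM 2

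1. Find $E\in\mathcal R$ with $E[\lambda^Tb(x)]\ge\mathrm{OPT}/(1+\epsilon)$ by approximately maximizing this linear function over $\mathcal R$.
2. Form $\bar x=E[x]$ and, for each row $j$ with $E[b_j]>0$, the point $x^j=E[b_jx]/E[b_j]$.
3. Return one of these points with the largest value of $\varphi$.

*Proof of Theorem 3.* We first justify step 1. The set $\mathcal R$ contains all evaluations at points of $Z$, so the maximum is at least OPT by (2). Products of coordinate bounds show that $\mathcal R$ lies in a ball of radius $2^{\operatorname{poly}(L)}$.

Take a full-dimensional simplex in $Z$ of polynomial encoding length. A quadratic polynomial is determined by its values at the vertices and edge midpoints of this simplex. The corresponding evaluations therefore span a full-dimensional simplex in the space $\{E[1]=1\}$. Hence $\mathcal R$ contains a known ball of radius $2^{-\operatorname{poly}(L)}$.

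Separation for (14) is polynomial, so the ellipsoid method [11] optimizes to additive accuracy $\delta$ in time polynomial in $L$ and $\log(1/\delta)$. A slight move towards the centre of the inner ball makes its answer exactly feasible. Finally, OPT is attained at a vertex of $Z$, and so it is either zero or at least $2^{-\operatorname{poly}(L)}$. In the first case every $E\in\mathcal R$ will do, and in the second an additive accuracy of $2^{-\operatorname{poly}(L)}$ suffices.

By (1) and (15), the points of step 2 lie in $X$. Let $V\ge0$ be the value returned. Define likewise $\bar\lambda=E[\lambda]$ and, when $E[\lambda_j]>0$, $\lambda^j=E[\lambda_j\lambda]/E[\lambda_j]$. These points lie in $\Lambda$. Omitting the indices with $E[b_j]E[\lambda_j]=0$, which contribute nothing, we get

$$\sum_{j,l}E[b_jb_l]\,E[\lambda_j\lambda_l]=\sum_jE[b_j]E[\lambda_j]\;b(x^j)^T\lambda^j\le V\,b(\bar x)^T\bar\lambda\le V^2.\tag{16}$$

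By the last condition in (14), there is a linear map $f\mapsto\hat f$ from the affine functions into a Euclidean space such that $\hat f^T\hat g=E[fg]$. Consider the matrix

$$T=\sum_j\hat b_j\hat\lambda_j^T.$$

Its trace is $E[\lambda^Tb(x)]$, and its squared Frobenius norm is the left side of (16). Its rank is at most $r+1$, because the functions $b_j$ span a space of at most that dimension. Therefore

$$\frac{\mathrm{OPT}}{1+\epsilon}\le\operatorname{tr}T\le\sqrt{r+1}\,\|T\|_F\le\sqrt{r+1}\;V.\qquad\square$$

COMMENTS

(i) Algorithm 1 stays within the reduced space of [18]. It consults the leader's constraints only through linear programs whose objectives and added constraints involve $b(x)$, and it consults the follower only through values of $\varphi$. For covering programs with $m=r$, Corollary 1 thus says that under rETH full access to the data cannot improve the exponent.

(ii) When $m$ is much larger than $r$, Theorem 1 is matched only at the polynomial-time end. We do not know whether Theorem 2 holds with $r$ in place of $m$.

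(iii) The hard programs have size superpolynomial in $r$, and their matrices $A_1$ and $B_2$ have entries of both signs. There is therefore no conflict with the guarantees of [9] for packing polytopes.

## 7. Illustrative Example

Let $\kappa\ge2$ be an integer and $m=r=\kappa^2$. The leader chooses demands $x\in[0,1]^m$ with $\sum_jx_j\le\kappa$. The follower buys either a common supply or separate ones:

$$\varphi(x)=\min\Big\{\kappa y_0+\sum_{j=1}^my_j:\ x_j-y_0-y_j\le0\ \ (j=1,\dots,m),\ y\ge0\Big\}.$$

Here $\Lambda=X$, the value $\varphi(x)$ is the sum of the $\kappa$ largest demands, and $\mathrm{OPT}=\kappa$.

*Step 1.* Every $E\in\mathcal R$ satisfies $E[x_j(1-\lambda_j)]\ge0$, and hence $E[\lambda^Tx]\le\kappa$. An optimal $E$ is obtained by taking $x=\lambda$ to be the indicator vector of a uniformly random set of $\kappa$ rows.

*Step 2.* All coordinates of $\bar x$ equal $1/\kappa$. The point $x^j$ has coordinate $j$ equal to $1$ and all others equal to $1/(\kappa+1)$.

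*Step 3.* The values are $\varphi(\bar x)=1$ and $\varphi(x^j)=2\kappa/(\kappa+1)$.

With this choice of $E$, Algorithm 2 loses a factor $(\sqrt r+1)/2$, so its analysis is sharp up to a factor of two. The example also shows where the square root comes from. An optimal demand occupies $\sqrt r$ of the $r$ rows, and neither the average demand nor the knowledge of one occupied row recovers much of its value. In the example such a set of rows is easy to find. In the programs of Section 5, recognizing whether a comparably concentrated demand exists decides the formula $\Phi$.

## References

1. Anstreicher, K. M. (2009), Semidefinite Programming versus the Reformulation-Linearization Technique for Nonconvex Quadratically Constrained Quadratic Programming, *Journal of Global Optimization* **43**, 471–484.
2. Barak, B., J. A. Kelner, and D. Steurer (2014), Rounding Sum-of-Squares Relaxations, *Proceedings of STOC 2014*.
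3. Bellare, M. and P. Rogaway (1995), The Complexity of Approximating a Nonlinear Program, *Mathematical Programming* **69**, 429–441. (An early use of local distributions as the variables of a hard quadratic program.)
4. Bertsimas, D. and V. Goyal (2012), On the Power and Limitations of Affine Policies in Two-Stage Adaptive Optimization, *Mathematical Programming* **134**, 491–531.
5. Buchheim, C. and L. T. Duer (2026), Parameterized Complexity of Bilevel Linear Optimization, arXiv:2612.28938.
6. Chalermsook, P., B. Laekhanukit, and D. Nanongkai (2013), Independent Set, Induced Matching, and Pricing: Connections and Tight (Subexponential Time) Approximation Hardnesses, *Proceedings of FOCS 2013*.
7. Deng, X. (1998), Complexity Issues in Bilevel Linear Programming, in *Multilevel Optimization: Algorithms and Applications*, Kluwer, 149–164.
8. Eisenbrand, F., T. Rothvoss, M. Russo, and R. Skorupinski (2026), Optimal Zonotope Containment via Adaptive Gaussian Sampling, arXiv:2605.04183.
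9. El Housni, O., A. Foussoul, and V. Goyal (2022), LP-Based Approximations for Disjoint Bilinear and Two-Stage Adjustable Robust Optimization, *Proceedings of IPCO 2022*.
10. Feige, U., K. Jain, M. Mahdian, and V. Mirrokni (2007), Robust Combinatorial Optimization with Exponential Scenarios, *Proceedings of IPCO 2007*, 439–453.
11. Grötschel, M., L. Lovász, and A. Schrijver (1988), *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin.
12. Guruswami, V., B. Lin, X. Ren, Y. Sun, and K. Wu (2024), Parameterized Inapproximability Hypothesis under Exponential Time Hypothesis, *Proceedings of STOC 2024*.
13. Hansen, P., B. Jaumard, and G. Savard (1992), New Branch-and-Bound Rules for Linear Bilevel Programming, *SIAM Journal on Scientific and Statistical Computing* **13**, 1194–1217.
14. Impagliazzo, R. and R. Paturi (2001), On the Complexity of $k$-SAT, *Journal of Computer and System Sciences* **62**, 367–375.
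15. Nash, J. F. (1950), The Bargaining Problem, *Econometrica* **18**, 155–162.
16. Sherali, H. D. and W. P. Adams (1990), A Hierarchy of Relaxations between the Continuous and Convex Hull Representations for Zero-One Programming Problems, *SIAM Journal on Discrete Mathematics* **3**, 411–430.
17. Sugishita, N. and M. Carvalho (2025), Complexity of Bilevel Linear and Bilevel Pricing Problems with a Single Upper-Level Variable, arXiv:2510.21126.
18. Tuy, H., A. Migdalas, and P. Värbrand (1993), A Global Optimization Approach for the Linear Two-Level Program, *Journal of Global Optimization* **3**, 1–23.
19. Zuckerman, D. (1997), Randomness-Optimal Oblivious Sampling, *Random Structures and Algorithms* **11**, 345–367.
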